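# Iterated logarithms in contextual search: optimal regret for general hypothesis classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual search, a learner guesses the values of an unknown function $f\in H\subseteq[0,1]^X$ on adversarial contexts. It pays the absolute error, and is told only whether each guess was too high or too low. We determine the optimal worst-case regret in terms of the growth of the sequential fat-shattering dimension. If the dimension at scale $\gamma$ is at most $d\log(2/\gamma)$, the regret over $T$ rounds is $\Theta(d\log^*(T/d))$. If it is at most $\gamma^{-p}$, the regret is $\Theta(\log\log T)$ for $0<p<1$, $\Theta(\log^2T/\log\log T)$ for $p=1$, and $\Theta(T^{1-1/p})$ for $p>1$.

For $s$-sparse linear functions in $\mathbb R^D$ we deduce a regret bound of $O(\sqrt{s\log(2s)}\cdot\log^*\min\{T,D\})$. This improves the $O(s^2\log^2D)$ bound of Liu, Paes Leme and Schneider (2021) and nearly matches a lower bound of $\Omega(\sqrt s)$.

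## 1 Introduction

Contextual search is online regression with one bit of feedback. In each round the learner sees a context, guesses the value of a hidden function there, and learns on which side of the guess the true value lies. For example, a physician may observe that a dose was too large or too small without ever observing the right dose. The learner therefore pays for errors whose size it cannot see.

Let $X$ be a set of contexts and let $H\subseteq[0,1]^X$ be a class containing the hidden function. The *regret* of $H$ is the smallest expected total error that a learner can guarantee over $T$ rounds. We place no computational restriction on the learner. If the true values were revealed, the regret would be bounded by the integral of the sequential fat-shattering dimension over all scales. For many classes this integral is finite, and the regret does not grow with $T$.

We ask what becomes of this guarantee when only comparisons are available. We show that it fails as soon as the dimension is allowed to grow, however slowly, as the scale shrinks. We also find the rates that replace it. For classes of parametric growth the extra factor is $\Theta(\log^*T)$, and for polynomial growth with a finite integral it is $\Theta(\log\log T)$. The largest possible extra factor is $\Theta(\log T/\log\log T)$. We apply these results to sparse and approximately sparse linear functions.

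### 1.1 Related Work

**Covering numbers vs. sequential dimensions.** Most work on contextual search concerns linear functions in finite dimension (Lobel et al., 2018; Paes Leme and Schneider, 2018; Liu et al., 2021). For the Euclidean ball, Sakaue (2026) recently gave matching upper and lower bounds that allow noisy comparisons. Mao et al. (2018) treated Lipschitz functions.

Liu et al. (2021) studied arbitrary classes and sought bounds that do not depend on $T$. They proved a bound of $O(d^2)$ for classes with uniform $\gamma$-nets of size $\gamma^{-d}$. However, many online learnable classes have no finite uniform nets. For these, the natural parameter is the sequential fat-shattering dimension of Rakhlin et al. (2010). Combining the ideas of these two papers at a single scale gives inequality (5) below. It yields $O(d\log T)$ for parametric growth and $O(T^{p/(1+p)})$ for growth $\gamma^{-p}$. Our results replace these bounds by the optimal ones.

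**Full information.** When values are revealed, the optimal regret is characterized by a weighted version of the dimension of Littlestone (1988); see Liu et al. (2021) and Attias et al. (2023). Bounds by the integral of the sequential fat-shattering dimension are due to Daskalakis and Golowich (2022). Liu et al. also separate the two kinds of feedback. Since one exact real value can encode the entire target, the ratio between the two regrets can be huge for an individual class. We therefore compare worst cases over all classes that obey the same dimension bounds.

**Earlier techniques that we use.** Maintaining a weighted collection of version spaces, which branch on the information that the feedback withholds, is a technique from bandit classification (Auer and Long, 1999; Daniely and Helbertal, 2013; Filmus et al., 2024). Perturbing a guess in a random direction is from Liu et al. (2021). Claim 1 below is essentially the prediction rule of Rakhlin et al. (2010). Deciding when to buy information according to the weight of a small minority appears in Helmbold et al. (2000) and Sayedi et al. (2010).

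## 2 Our Results

### 2.1 Problem setting and Background

**Setting.** Fix a non-empty class $H\subseteq[0,1]^X$ and a horizon $T$, both known to the learner. The adversary fixes $f\in H$. In round $t$ it presents $x_t\in X$, which may depend on the earlier rounds. The learner guesses $y_t\in\mathbb R$, possibly at random, and receives a sign $\sigma_t\in\{\pm1\}$ such that
$$\sigma_t\,(f(x_t)-y_t)\ge0 .$$
Ties are broken by the adversary. Define
$$\mathrm{Reg}_H(T)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\sum_{t=1}^T|y_t-f(x_t)| .$$
Let $\mathrm{Full}_H(T)$ be the same quantity when $f(x_t)$ is revealed after each guess. Clearly $\mathrm{Full}_H(T)\le\mathrm{Reg}_H(T)$. We write $\log$ for the base $2$ logarithm, and $\log^*u$ for the number of times it must be applied to bring $u$ to at most $1$.

**The sequential fat-shattering dimension.** Consider a complete binary tree in which every internal node has a label $(x,r)\in X\times\mathbb R$ and two outgoing edges, marked $+1$ and $-1$. A class $V$ *$\gamma$-shatters* the tree if every root-to-leaf path has a *witness* $g\in V$. This means that $\theta(g(x)-r)\ge\gamma/2$ whenever the path leaves a node $(x,r)$ along the edge $\theta$. Put $\gamma_j=2^{-j}$. Let $L_j(V)$ be the maximal depth of a tree that $V$ $\gamma_j$-shatters, with $L_j(\emptyset)=-1$.

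A *profile* is a sequence $\mathbf d$ of real numbers $1\le d_0\le d_1\le\cdots$. A class $H$ *has profile* $\mathbf d$ if $L_j(H)\le d_j$ for all $j\ge0$. We denote by $\mathrm{Reg}_{\mathbf d}(T)$ and $\mathrm{Full}_{\mathbf d}(T)$ the suprema of the two regrets over all such classes. The full-information rate is the discrete integral
$$\mathcal I_{\mathbf d}(T)=\sum_{j\ge0}\gamma_j\min\{d_j,T\}.$$
The following statement is essentially known, and the appendix gives a short proof.

**Theorem 2.1** (cf. Daskalakis and Golowich, 2022). *For every profile, $\frac18\mathcal I_{\mathbf d}(T)\le\mathrm{Full}_{\mathbf d}(T)\le4\,\mathcal I_{\mathbf d}(T)$.*

**Sparse and compressible linear functions.** For $2\le D\le\infty$, let $X$ be the Euclidean unit ball of $\mathbb R^D$, where $\mathbb R^\infty$ means $\ell_2$. For $v\in X$ let $f_v(x)=(1+\langle v,x\rangle)/2$. The class $\mathcal S_{s,D}$ consists of the functions $f_v$ for which $v$ has at most $s$ non-zero coordinates. For $D=\infty$ and $0<q\le2$, the class $\mathcal C_q$ consists of the functions $f_v$ with $\sum_a|v_a|^q\le1$.

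### 2.2 Results

Our general upper bound has one term for each block in an arbitrary partition of the scales.

**Theorem 2.2.** *Let $\mathbf d$ be a profile and let $-1=n_0<n_1<\dots<n_m=n$ be integers. For $1\le i\le m$ put $B_i=\{n_{i-1}+1,\dots,n_i\}$ and*
$$M_i=\sum_{k\in B_i}d_k,\qquad J_i=\sum_{k\in B_i}\gamma_kd_k,\qquad I_i=\sum_{j=0}^{n_i}\gamma_jd_j,\qquad G_i=\sum_{j=0}^{n_i}\gamma_jd_j\ln\frac{4M_i}{d_j}.$$
*Then*
$$\mathrm{Reg}_{\mathbf d}(T)\le4\gamma_nT+\sum_{i=1}^m\left(48\,I_i+\frac{144\,G_i}{\ln(2G_i/J_i)}\right).$$

Since $M_i\ge d_j$ for $j\le n_i$, we have $G_i\ge I_i\ln4\ge J_i\ln4$. Hence $2G_i/J_i>e$, and every denominator exceeds $1$. Suitable choices of the blocks, together with matching lower bounds, give our main result.

**Theorem 2.3.** *Let $d$ be a positive integer and let $\tau=T/d\ge16$. The following rates hold up to constant factors, which depend only on $\kappa$ or $p$.*

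| | Profile | $\mathrm{Full}_{\mathbf d}(T)$ | $\mathrm{Reg}_{\mathbf d}(T)$ |
|---|---|---|---|
| (a) | $d_j=d(j+1)^\kappa$, $\kappa>0$ | $d$ | $d\log^*\tau$ |
| (b) | $d_j=d\,2^{pj}$, $0<p<1$ | $d$ | $d\log\log\tau$ |
| (c) | $d_j=d\,2^{j}$ | $d\log\tau$ | $d\log^2\tau/\log\log\tau$ |
| (d) | $d_j=d\,2^{pj}$, $p>1$ | $d\,\tau^{1-1/p}$ | $d\,\tau^{1-1/p}$ |

The next theorem covers arbitrary profiles. Its first part is tight by row (c).

**Theorem 2.4.** *Let $\mathbf d$ be any profile.*

1. *For $T\ge16$, $\mathrm{Reg}_{\mathbf d}(T)\le O\!\left(\frac{\log T}{\log\log T}\right)\cdot\mathrm{Full}_{\mathbf d}(T)$, with a universal constant.*
2. *If $\mathbf d$ is bounded, then $\mathrm{Reg}_{\mathbf d}(T)\le2\sup_jd_j$ for all $T$. If $\mathbf d$ is unbounded, then some fixed class $H$ of profile $\mathbf d$ has $\mathrm{Reg}_H(T)\to\infty$.*

Finally, we turn to linear functions.

**Theorem 2.5.**

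1. *For every integer $1\le s\le D$ and every $T\ge\max\{s,2\}$,*
$$\tfrac12\sqrt s\ \le\ \mathrm{Reg}_{\mathcal S_{s,D}}(T)\ \le\ O\!\left(\sqrt{s\log(2s)}\cdot\log^*\min\{T,D\}\right).$$
2. *For every fixed $0<q<2/3$, $\mathrm{Reg}_{\mathcal C_q}(T)=\Theta(\log\log T)$.*

The covering dimension of $\mathcal S_{s,D}$ is $O(s\log D)$, so the theorem of Liu et al. (2021) gives $O(s^2\log^2D)$. Part 1 improves the dependence on both $s$ and $D$, and remains meaningful for $D=\infty$. Part 2 shows that the rate $\log\log T$ occurs for a natural class.

### 2.3 Proof techniques

Suppose that the learner guesses $\gamma$ above its best estimate and is told that the guess is still too low. We call this an *alarm*. An alarm lowers the dimension at scale $\gamma$, so alarms are few. However, an alarm does not reveal whether the error was $2\gamma$ or a constant. Telling the two apart takes a larger perturbation, which the learner cannot afford in every round.

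To choose the rounds that deserve a larger perturbation, the learner keeps weighted collections of version spaces, which we call *panels*. A member of a panel is a conjecture about which past alarms hid large errors. The learner perturbs more when more weight disagrees with its estimate. An alarm multiplies the weight of the members that predicted it by a large factor. After a few large errors, the correct conjecture is heavy enough to force a larger perturbation.

Each block of scales has its own panels. Alarms are scarcer at coarser scales, so a new conjecture there can start with a larger weight. In the parametric case, a block that ends at scale $2^{-n}$ can begin at scale $1/n$. This gives $\log^*T$ blocks, each costing $O(d)$.

For the lower bounds, the adversary presents many contexts, each several times, with independent values that are usually tiny and occasionally large. A learner that raises its guesses quickly overshoots the many tiny values. One that raises them slowly pays many times for each large value.

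## 3 Proofs

We use the following fact throughout.

**Claim 1.** *Let $U\subseteq[0,1]^X$ be non-empty with $L_j(U)<\infty$, and let $x\in X$. There is a number $c_j(U,x)\in[-\gamma_j/2,1]$ such that, for both $\theta\in\{\pm1\}$, the class*
$$U_j^\theta=\{g\in U:\theta\,(g(x)-c_j(U,x))\ge\gamma_j\}$$
*satisfies $L_j(U_j^\theta)<L_j(U)$.*

**Proof.** Let $\ell=L_j(U)$. Let $a$ be the supremum of all $r$ for which $\{g\in U:g(x)\ge r\}$ has dimension $\ell$. Then $a\in[0,1]$. Take $c=a-\gamma_j/2$. Since $c+\gamma_j>a$, the class $U_j^{+1}$ has dimension less than $\ell$. Since $c<a$, the class $\{g\in U:g(x)\ge c\}$ has dimension $\ell$. If $U_j^{-1}$ also had dimension $\ell$, we could join two shattered trees under the root $(x,c-\gamma_j/2)$ and obtain depth $\ell+1$. $\square$

### 3.1 Theorem 2.2

Let $H$ have profile $\mathbf d$. For $0\le k\le n$, let $i(k)$ be the index of the block containing $k$. Set
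$$K_i=\sqrt{2G_i/J_i}>1,\qquad\eta_{i,j}=\frac{d_j}{2M_i}\le\frac12\quad(0\le j\le n_i).$$

The learner maintains the class $V$ of functions consistent with all signs received so far. For each $1\le i\le m$ and $0\le j\le n_i$ it also maintains a panel $P_{i,j}$. This is a finite multiset of *members* $(U,w)$, where $\emptyset\ne U\subseteq H$ and $w>0$. Denote its total weight by $W_{i,j}$. Claim 3 will show that no panel becomes empty.

Given the current context $x$, abbreviate $c_k=c_k(V,x)$. For $j\le k$ and $\theta\in\{\pm1\}$, a member $(U,w)$ of $P_{i(k),j}$ *dissents from* $(k,\theta)$ if
$$\theta\,(c_j(U,x)-c_k)\ge2\gamma_j .$$
Let $\rho_j(k,\theta)$ be the fraction of the weight of $P_{i(k),j}$ that dissents from $(k,\theta)$, and let
$$\Delta(k,\theta)=\sum_{j=0}^k\gamma_j\,\rho_j(k,\theta).$$
We call $k$ *calm* if $\Delta(k,\theta)\le K_{i(k)}\gamma_k$ for both signs $\theta$. The index $0$ is always calm.

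**Algorithm 1.** Start with $V=H$ and with every panel equal to $\{(H,1)\}$. In each round:

1. Receive $x$. Let $k\in\{0,\dots,n\}$ be the largest calm index.
2. Choose uniformly among three moves: Test$(+1)$, Test$(-1)$ and Challenge. Below, $\sigma$ is the sign received.
   - **Test$(\theta)$.** Guess $y=c_k+\theta\gamma_k$. If $\sigma=\theta$, the round is an *alarm at $k$*. In that case, with $i=i(k)$, update $P_{i,j}$ for every $j\le k$. Multiply the weight of each member that dissents from $(k,\theta)$ by $K_i$. Keep each other member $(U,w)$, and add its *child* $(U_j^\theta,\eta_{i,j}w)$.
   - **Challenge.** If $k=n$, guess $y=c_n$. Otherwise choose $\theta$ with $\Delta(k+1,\theta)>K_{i(k+1)}\gamma_{k+1}$, and put $z=c_{k+1}+\theta\gamma_{k+1}$. Guess the point $y$ of $[c_k-\gamma_k,c_k+\gamma_k]$ nearest to $z$. If $\sigma=-\theta$ and $\theta(y-z)\le0$, the round is a *refutation at $k+1$*. In that case, for every $j\le k+1$, replace each member $(U,w)$ of $P_{i(k+1),j}$ that dissents from $(k+1,\theta)$ by $(U_j^{-\theta},w/2)$.
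3. Discard members whose class is empty. Replace $V$ by $\{g\in V:\sigma(g(x)-y)\ge0\}$.

The target $f$ never leaves $V$, so $L_k(V)$ decreases in at most $d_k$ rounds. The next three claims hold for every outcome of the random choices.

**Claim 2.** *An alarm at $k$ decreases $L_k(V)$. A challenge with $k<n$ that is not a refutation decreases $L_k(V)$ or $L_{k+1}(V)$.*

**Proof.** After an alarm the new version space lies in $V_k^\theta$, so Claim 1 applies. For a challenge, assume by symmetry that $\theta=+1$. If it is not a refutation, there are three cases.

- If $\sigma=-1$ and $y>z$, then $y=c_k-\gamma_k$, and the new version space lies in $V_k^{-1}$.
- If $\sigma=+1$ and $y<z$, then $y=c_k+\gamma_k$, and it lies in $V_k^{+1}$.
- If $\sigma=+1$ and $y\ge z$, then it lies in $V_{k+1}^{+1}$. $\square$

Call an alarm at $k$ *$j$-large* if $j\le k$ and $|f(x)-c_k|\ge3\gamma_j$. This notion is used only in the analysis. Let $A_{i,j}$ be the number of $j$-large alarms so far at indices in $B_i$.

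**Claim 3.** *At all times, $W_{i,j}\ge K_i^{A_{i,j}-d_j}\,\eta_{i,j}^{\,d_j}$.*

**Proof.** We follow one member $(U,w)$ of $P_{i,j}$ with $f\in U$, starting from $(H,1)$. The panel changes only at alarms and refutations at indices $k\in B_i$ with $k\ge j$.

At a $j$-large alarm in direction $\theta$, we have $\theta(f(x)-c_k)\ge3\gamma_j$. If our member dissents, its weight is multiplied by $K_i$. Otherwise $\theta(c_j(U,x)-c_k)<2\gamma_j$, so $f\in U_j^\theta$, and we move to the child. At any other alarm we stay with our member, whose weight does not decrease.

At a refutation at $k$ in direction $\theta$, we have $\theta(f(x)-y)\le0$ and $\theta(y-z)\le0$, where $z=c_k+\theta\gamma_k$. Hence $\theta(f(x)-c_k)\le\gamma_k\le\gamma_j$. If our member dissents, it follows that $f\in U_j^{-\theta}$, and we move to its replacement. Otherwise it is unchanged.

Each move decreases $L_j(U)$, so there are at most $d_j$ moves. Each multiplies the weight by at least $\eta_{i,j}$. Every $j$-large alarm without a move multiplies the weight by $K_i$. $\square$

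Let $A_i=\sum_{j\le n_i}\gamma_jA_{i,j}$. Let $S_i$ be the sum of $\gamma_k$ over all refutations at indices $k\in B_i$.

**Claim 4.** *At all times, $A_i+S_i\le I_i+\dfrac{6G_i}{\ln(2G_i/J_i)}$.*

**Proof.** Consider the potential $\Psi=\sum_{j\le n_i}\gamma_j\ln W_{i,j}$, which starts at $0$.

An alarm at $k\in B_i$ multiplies $W_{i,j}$, for $j\le k$, by at most $1+K_i\rho_j(k,\theta)+\eta_{i,j}$. Since $k$ is calm, $\Psi$ grows by at most
$$K_i\Delta(k,\theta)+\sum_{j\le k}\gamma_j\eta_{i,j}\le K_i^2\gamma_k+\frac{I_i}{2M_i}.$$
By Claim 2 there are at most $d_k$ alarms at $k$.

A refutation at $k\in B_i$ multiplies $W_{i,j}$, for $j\le k$, by at most $1-\rho_j(k,\theta)/2$. It therefore lowers $\Psi$ by at least $\Delta(k,\theta)/2\ge K_i\gamma_k/2$. Altogether,
$$\Psi\le K_i^2J_i+\frac{I_i}2-\frac{K_i}2S_i=2G_i+\frac{I_i}2-\frac{K_i}2S_i.\tag{1}$$
On the other hand, Claim 3 gives
$$\Psi\ge(A_i-I_i)\ln K_i-\sum_{j\le n_i}\gamma_jd_j\ln\frac{2M_i}{d_j}=(A_i-I_i)\ln K_i-G_i+I_i\ln2.\tag{2}$$
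Using $\ln2>1/2$ and $K_i/2\ge\ln K_i$, we get $(A_i+S_i-I_i)\ln K_i\le3G_i$. The claim follows because $\ln K_i=\frac12\ln(2G_i/J_i)$. $\square$

We now bound the regret. Let $k_t$ be the index chosen in round $t$, and let $e_t=|f(x_t)-c_{k_t}|$. All three moves guess within $\gamma_{k_t}$ of $c_{k_t}$. Also $e_t\le3/2<3\gamma_0$. So if $e_t\ge3\gamma_{k_t}$, then $3\gamma_j\le e_t<6\gamma_j$ for some $j\le k_t$. It follows that
$$|y_t-f(x_t)|\le4\gamma_{k_t}+6\sum_{j\le k_t}\gamma_j\mathbf 1[e_t\ge3\gamma_j].\tag{3}$$

Both $k_t$ and $e_t$ are determined before the move is drawn. Suppose that $j\le k_t$ and $e_t\ge3\gamma_j$. Then the round is a $j$-large alarm exactly when the learner tests in the direction of $f(x_t)$, which has probability $1/3$. Therefore
$$\mathbb E\sum_t\sum_{j\le k_t}\gamma_j\mathbf 1[e_t\ge3\gamma_j]=3\,\mathbb E\sum_iA_i .$$

Next, consider the sum of $\gamma_{k_t}$ over challenges with $k_t<n$. Refutations contribute $2\sum_iS_i$. By Claim 2, every other such challenge decreases some $L_k(V)$ with $k\le n$ and $\gamma_{k_t}\le2\gamma_k$, so these contribute at most $2I_m$. A challenge is drawn with probability $1/3$, and so
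$$\mathbb E\sum_t\gamma_{k_t}\le\gamma_nT+6I_m+6\,\mathbb E\sum_iS_i.$$

Summing (3), the regret is at most $4\gamma_nT+24I_m+24\,\mathbb E\sum_i(A_i+S_i)$. Claim 4 completes the proof of Theorem 2.2. $\square$

We will need one variant, for classes that do have finite nets.

**Claim 5.** *Let $H$ have profile $\mathbf d$. Suppose that for each $j\le n$, $H$ can be partitioned into $\mathcal N_j$ sets of uniform diameter less than $\gamma_j$. Then the bound of Theorem 2.2 holds for $\mathrm{Reg}_H(T)$ with the last quantity $G_m$ replaced by*
$$G_m=2I_m+\sum_{j\le n}\gamma_j\ln\mathcal N_j .$$

**Proof.** Define $K_m$ using the new $G_m$; we still have $2G_m/J_m>e$. Start $P_{m,j}$ with the sets of the $j$-th partition, each of weight $1/\mathcal N_j$. These sets have $L_j=0$. In the proof of Claim 3, start from the set containing $f$. No move can occur, so $W_{m,j}\ge K_m^{A_{m,j}}/\mathcal N_j$. Thus $\Psi\ge A_m\ln K_m-G_m+2I_m$, which is at least the final expression in (2). The rest of the proof is unchanged. $\square$

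### 3.2 Theorem 2.3

The full-information column follows by evaluating $\mathcal I_{\mathbf d}(T)$ in Theorem 2.1. In this subsection constants may depend on $\kappa$ and $p$.

**Upper bounds.** We apply Theorem 2.2.

(a) Take $n_1=1$ and $n_{i+1}=2^{n_i}$, with $m=\log^*\tau$. Then $2^{n}\ge\tau$, so $\gamma_nT\le d$. We have $I_i=O(d)$ and $M_i\le d(n_i+1)^{\kappa+1}$. For $i\ge2$ it follows that
$$d\le G_i=O(d\log n_i)=O(d\,n_{i-1}),\qquad J_i\le\sum_{j>n_{i-1}}\gamma_jd_j=O(d\,2^{-n_{i-1}/2}).$$
Hence $\ln(2G_i/J_i)\ge\max\{1,\ n_{i-1}/3-O(1)\}=\Omega(n_{i-1})$. Each of these blocks contributes $O(d)$, and so does the first.

(b) Take $n_1=1$ and $n_{i+1}=2n_i$, and stop at the first $m$ with $n_m\ge\log\tau$. Then $m=O(\log\log\tau)$ and $\gamma_nT\le d$. Here $I_i=O(d)$, $d\le G_i=O(d\,n_i)$ and $J_i=O(d\,2^{-(1-p)n_{i-1}})$. So $\ln(2G_i/J_i)=\Omega(n_i)$, and again each block contributes $O(d)$.

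(c) Take one block, with $n=\lceil\log\tau\rceil$. Then $I_1=J_1=d(n+1)$ and $\ln(4M_1/d_j)=\Theta(n-j+1)$, so $G_1=\Theta(dn^2)$. The bound is $O(dn^2/\log n)$.

(d) Take one block, with $n=\lceil(\log\tau)/p\rceil$. Again $\ln(4M_1/d_j)=O(n-j+1)$, so $I_1\le G_1=O(d\,2^{(p-1)n})$. Both this and $\gamma_nT$ are $O(d\,\tau^{1-1/p})$.

**Lower bounds.** Row (d) follows from $\mathrm{Reg}\ge\mathrm{Full}$. The same inequality handles the other rows when $\tau$ is bounded, so we may assume that $\tau$ is large.

Let $0\le a_0<\dots<a_m$ be integers and put $\epsilon_i=2^{-a_i}$. Let $N_0,\dots,N_m$ be positive integers with $N_i\ge2N_{i-1}$. Define
$$H^*=\Big\{f:\mathbb N\to\{0,\epsilon_0,\dots,\epsilon_m\}\ :\ |\{x:f(x)\ge\epsilon_i\}|\le N_i\text{ for all }i\Big\}.$$

**Claim 6.** *$L_j(H^*)\le\sum_{i:\,a_i\le j}N_i$.*

**Proof.** Take a $\gamma_j$-shattered tree. Consider the path all of whose edges are $+1$, and let $f$ be its witness. To a node $(x,r)$ on this path assign the pair $(x,\epsilon_i)$, where $\epsilon_i$ is the smallest allowed value that is at least $r+\gamma_j/2$. Then $f(x)\ge\epsilon_i$. A witness for the other edge shows that $r-\gamma_j/2\ge0$. Thus $\epsilon_i\ge\gamma_j$, that is, $a_i\le j$. There are at most $\sum_{i:\,a_i\le j}N_i$ pairs with these two properties.

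It remains to check that different nodes receive different pairs. Suppose that $(x,r)$ precedes $(x,r')$ on the path. A witness that takes the edge $+1$ at the first node and $-1$ at the second has an allowed value in $[r+\gamma_j/2,\ r'-\gamma_j/2]$. So the first node is assigned a smaller value than the second. $\square$

**Claim 7.** *For every integer $1\le b\le m$ and every $T\ge mN_m$,*
$$\mathrm{Reg}_{H^*}(T)\ge\frac1{96}\min\left\{\min_{b\le i\le m}N_i\epsilon_{i-b},\ \ \sum_{i=0}^{m-1}\left\lfloor\frac{m-1-i}b\right\rfloor N_i\epsilon_i\right\}.$$

**Proof.** Let $Z_1,Z_2,\dots$ be independent, with values in $\{\epsilon_0,\dots,\epsilon_m\}$ and $\Pr(Z_x\ge\epsilon_i)=N_i/N_m$. Note that $\Pr(Z_x=\epsilon_i)\ge N_i/(2N_m)$. Call $x$ *live* if, for every $i$, fewer than $N_i$ of $Z_1,\dots,Z_{x-1}$ are at least $\epsilon_i$. Set $f(x)=Z_x$ for live $x$, and $f(x)=0$ otherwise. Then $f\in H^*$.

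The adversary presents $x=1,\dots,\lceil N_m/16\rceil$ in order, each $m$ times in a row, and fills the remaining rounds arbitrarily. It answers $+1$ on ties. For each of these $x$,
$$\Pr(x\text{ is not live})\le\sum_i\binom{x-1}{N_i}\Big(\frac{N_i}{N_m}\Big)^{N_i}\le\sum_i\Big(\frac e{16}\Big)^{N_i}\le\frac13,$$
because the $N_i$ are distinct positive integers.

Condition on the learner's randomness and on $Z_1,\dots,Z_{x-1}$, and suppose that $x$ is live. This does not change the law of $Z_x$. Let $y_1,\dots,y_m$ be the guesses that the learner would make on $x$ if every answer on $x$ were $+1$. There are two cases.

Suppose that $y_t\ge\epsilon_{m-bt}$ for some $t\le m/b$. Take the first such $t$, and put $i=m-b(t-1)\ge b$. All earlier guesses are smaller than $\epsilon_i$. So if $Z_x=\epsilon_i$, the learner does guess $y_t$, and pays at least $\epsilon_{i-b}-\epsilon_i\ge\epsilon_{i-b}/2$. Its expected loss on $x$ is at least $N_i\epsilon_{i-b}/(4N_m)$.

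Otherwise $y_t<\epsilon_{m-bt}$ for all $t\le m/b$. If $Z_x=\epsilon_i$ with $i<m$, then for every $t\le(m-1-i)/b$ the learner guesses $y_t<\epsilon_{i+1}\le\epsilon_i/2$. Its expected loss on $x$ is at least $\sum_{i<m}\lfloor(m-1-i)/b\rfloor N_i\epsilon_i/(4N_m)$.

There are at least $N_m/16$ contexts, each live with probability at least $2/3$. Summing over them proves the claim. $\square$

For rows (a) and (b) we use one construction, which makes sense for any unbounded profile with $d_0\ge d$. Given $m\ge2$, put $a_0=0$ and $N_0=d$. For $i\ge1$ put $N_i=dm\,2^{a_{i-1}}$, and let $a_i$ be the least integer larger than $a_{i-1}$ with $d_{a_i}\ge2N_i$. By Claim 6, $H^*$ has profile $\mathbf d$. Since $N_i\epsilon_{i-1}=dm$ and $N_0\epsilon_0=d$, Claim 7 with $b=1$ gives
$$\mathrm{Reg}_{H^*}(T)\ge\frac{d(m-1)}{96}\qquad\text{whenever }\ T/d\ge m^22^{a_{m-1}}.\tag{4}$$

(a) Here $a_i\le\max\{a_{i-1},(2m\,2^{a_{i-1}})^{1/\kappa}\}+1$. Let $\alpha_i=\max\{a_i,m,C\}$ for a large constant $C$. Then $\alpha_i\le2^{2^{\alpha_{i-1}}}$ and $m^22^{a_{m-1}}\le2^{2^{\alpha_{m-1}}}$. Hence $\log^*(m^22^{a_{m-1}})\le2m+\log^*\alpha_0=O(m)$, and (4) applies with some $m=\Omega(\log^*\tau)$.

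(b) Here $a_i\le(a_{i-1}+\log(4m))/p$, so $a_{m-1}\le m\,p^{-m}\log(4m)$. Hence $\log\log(m^22^{a_{m-1}})=O(m)$, and (4) applies with some $m=\Omega(\log\log\tau)$.

(c) Take instead $m=\lfloor\frac12\log\tau\rfloor$, $a_i=i+1$, $N_i=d\,2^i$ and $b=\lceil2\log m\rceil$. By Claim 6, $H^*$ has profile $\mathbf d$. Also $mN_m\le T$, $N_i\epsilon_{i-b}\ge dm^2/2$ and $N_i\epsilon_i=d/2$. Claim 7 gives $\Omega(dm^2/b)=\Omega(d\log^2\tau/\log\log\tau)$. $\square$

### 3.3 Theorem 2.4

**Part 1.** Write $\mathcal I=\mathcal I_{\mathbf d}(T)$, and note that $\mathcal I\ge2$. If $d_0>T$, then $\mathcal I=2T$ and the statement follows from Theorem 2.1. Otherwise apply Theorem 2.2 with one block, where $n$ is the largest integer with $n\le\log T$ and $d_n\le T$.

Either $\gamma_nT<2$ or $d_{n+1}>T$, and in both cases $\gamma_nT\le2\mathcal I$. Moreover, $J_1=I_1\le\mathcal I$ and $M_1\le T^2$. So $u=2G_1/J_1$ lies in $[e,2\ln(4T^2)]$. The function $u/\ln u$ increases on this interval, and therefore
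$$\frac{G_1}{\ln(2G_1/J_1)}=\frac{I_1}2\cdot\frac u{\ln u}=O\Big(\mathcal I\cdot\frac{\log T}{\log\log T}\Big).$$
Theorem 2.1 completes the proof.

**Part 2.** Consider the learner that guesses $c_n(V,x)\pm\gamma_n$ with a uniformly random sign. If $|f(x)-c_n(V,x)|\le\gamma_n$, it pays at most $2\gamma_n$. Otherwise it pays at most $1+2\gamma_n$, and $L_n(V)$ decreases with probability at least $1/2$. The expected number of rounds of the second kind is thus at most $2d_n$, and
$$\mathrm{Reg}_{\mathbf d}(T)\le2\gamma_nT+2d_n.\tag{5}$$
For a bounded profile, let $n\to\infty$.

For an unbounded profile, take the classes in (4) with $d=1$ and $m=2,3,\dots$. Place them on disjoint domains, extend their functions by zero, and let $H$ be their union. By (4), $\mathrm{Reg}_H(T)\to\infty$. In the proof of Claim 6 the witness $f$ is positive at every node of its path, so all these nodes lie in one domain. That proof therefore applies to $H$, and shows that it has profile $\mathbf d$. $\square$

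### 3.4 Theorem 2.5

**Claim 8.** *$L_j(\mathcal S_{s,D})\le\min\{4^j,\ 7s(\log(2s)+j)\}$.*

**Proof.** Take a $\gamma_j$-shattered tree of depth $\ell\ge1$, and replace each threshold $r$ by $2r-1$. A path with nodes $(x_t,r_t)$ and edges $\theta_t$ then has a witness $v$ with $\theta_t(\langle v,x_t\rangle-r_t)\ge\gamma_j$ for all $t$. Sum over $t$ and average over a uniformly random path. Since $(x_t,r_t)$ depends only on earlier edges, we get
$$\ell\gamma_j\le\mathbb E\Big\|\sum_t\theta_tx_t\Big\|\le\sqrt\ell .$$
This is the first bound.

For the second, we encode each path. Let $\delta=\gamma_j/(3\sqrt s)$. List the coordinates in which some context on the path has absolute value at least $\delta$, in order of first appearance, breaking ties by index. The list has length at most $\ell/\delta^2$. For each listed coordinate $a$ in the support of the witness $v$, record its position in the list and the value $v_a$ rounded toward zero to a multiple of $\delta$. There are at most $(4\ell/\delta^3)^s$ possible records.

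The record determines the path. Indeed, the first $t-1$ edges determine $x_1,\dots,x_t$, and hence the part of the list that these contexts produce. From the recorded entries in this part we can estimate $\langle v,x_t\rangle$. Rounding contributes an error of at most $\delta\sqrt s$. The coordinates not yet listed contribute at most $\delta\|v\|_1\le\delta\sqrt s$. The total is less than $\gamma_j$, so comparing the estimate with $r_t$ reveals $\theta_t$.

Using $\ell\le4^j$, we conclude that $2^\ell\le(4\ell/\delta^3)^s\le(108\,s^{3/2}2^{5j})^s$. Taking logarithms gives the second bound. $\square$

**Part 1.** For the lower bound, let the first $s$ coordinates of $v$ be independent and uniform in $\{\pm1/\sqrt s\}$, and present the first $s$ basis vectors. Each of these rounds costs at least $1/(2\sqrt s)$ in expectation.

For the upper bound, let $h$ be the least non-negative integer with $4^h\ge7s(\log(2s)+h)$. Then $2^h=O(\sqrt{s\log(2s)})$. By Claim 8, the class has the profile
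$$d_j=4^j\quad(j\le h),\qquad d_j=4^h(j-h+1)\quad(j>h).$$
Let $t_1=1$, $t_{i+1}=2^{t_i}$ and $n_i=h+t_i$. Then $I_i=O(2^h)$ and $M_i=O(4^ht_i^2)$, so
$$2^h\le G_i\le\sum_{j\le h}2^j\cdot O(h-j+\log(2t_i))+O(2^h\log(2t_i))=O(2^h\log(2t_i)).$$
For $i\ge2$ we also have $J_i=O(2^{h-t_{i-1}/2})$, so $\ln(2G_i/J_i)=\Omega(t_{i-1})=\Omega(\log(2t_i))$. Thus each block contributes $O(2^h)$. Taking $m=\log^*T$ makes $\gamma_nT\le1$ and gives regret $O(2^h\log^*T)$.

Now let $D$ be finite. Cover each $s$-dimensional coordinate ball by Euclidean balls of radius $\gamma_j/2$. The usual volume bound shows that Claim 5 applies with $\mathcal N_j\le(5D\,2^j)^s$. Keep the blocks above up to the first index $m-1$ with $t_{m-1}\ge D^2$, so that $m=O(\log^*D)$. Let the last block end at any $n>\max\{n_{m-1},\log T\}$. Then $2^h\le G_m=O(2^h+s\log(2D))=O(2^h+D^2)$, while $\ln(2G_m/J_m)=\Omega(t_{m-1})=\Omega(D^2)$. So the last block also contributes $O(2^h)$, and the regret is $O(2^h\log^*D)$.

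**Part 2.** Put $\beta=2q/(2-q)<1$. Suppose that $\sum_a|v_a|^q\le1$. Outside the $s$ largest coordinates of $v$, every coordinate has absolute value at most $s^{-1/q}$. The squares of these coordinates sum to at most $s^{-(2-q)/q}$, so their Euclidean norm is at most $s^{-1/\beta}$. For $s=\lceil2^{\beta(j+1)}\rceil$ this is at most $\gamma_j/2$. Truncating the witnesses of a shattered tree therefore gives
$$L_j(\mathcal C_q)\le L_{j+1}(\mathcal S_{s,\infty})=O((j+1)2^{\beta j}).$$
The upper bound follows from Theorem 2.3(b), with any $p\in(\beta,1)$.

For the lower bound, take the class $H^*$ constructed for row (b) with $d=1$ and $p=q/2$. Every $f\in H^*$ satisfies
$$\sum_xf(x)^q\le\sum_iN_i\epsilon_i^q\le\sum_{j\ge0}2^{-qj/2}=:C .$$
The vector $v=C^{-1/q}(f(1),f(2),\dots)$ thus defines a function in $\mathcal C_q$. Its value on the $x$-th basis vector is $\frac12+\frac12C^{-1/q}f(x)$. An increasing affine map preserves comparisons, so
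$$\mathrm{Reg}_{\mathcal C_q}(T)\ge\tfrac12C^{-1/q}\,\mathrm{Reg}_{H^*}(T)=\Omega(\log\log T).\qquad\square$$

## 4 Conclusion and future work

We have determined the worst-case regret of contextual search for polylogarithmic and polynomial growth of the sequential fat-shattering dimension. A dimension bound guarantees regret independent of the horizon exactly when it is bounded over all scales. The results also give nearly optimal regret for sparse linear functions.

Our rates are optimal for each of these profiles, but an individual class can be easier than its profile suggests. For example, Lipschitz functions on an interval fall under row (c) of Theorem 2.3 and have regret $\Theta(\log T)$ (Mao et al., 2018). We do not have a combinatorial parameter that gives the regret of every class up to a constant factor. For sparse linear functions, we do not know whether either of the factors $\sqrt{\log(2s)}$ and $\log^*\min\{T,D\}$ is necessary.

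Algorithm 1 is randomized, and it computes the dimensions of many version spaces. It would be interesting to achieve the bounds of Theorem 2.5 with an efficient algorithm.

## Appendix A: The full-information rate

We prove Theorem 2.1.

**Upper bound.** Fix $n$, and let $V$ be the class of functions consistent with the values seen so far. Given $x$, let $O_j$ be the open interval of radius $\gamma_j$ around $c_j(V,x)$. Guess a point of $O_0\cap\dots\cap O_k$, where $k\le n$ is the largest index for which this set is non-empty.

If $f(x)$ lies in all of $O_0,\dots,O_n$, the loss is at most $2\gamma_n$. Otherwise let $j$ be the first index with $f(x)\notin O_j$. By Claim 1, $L_j(V)$ decreases. The loss is at most $4\gamma_j$: for $j\ge1$ both the guess and $f(x)$ lie in $O_{j-1}$, and for $j=0$ the loss is at most $5/2$. Each $j$ occurs in at most $\min\{d_j,T\}$ rounds. The total loss is thus at most $2\gamma_nT+4\,\mathcal I_{\mathbf d}(T)$, and we let $n\to\infty$.

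**Lower bound.** For $x\in\mathbb N$ let $u_x=\max\{\gamma_j:d_j\ge x\}$, with $u_x=0$ if there is no such $j$. Let $H$ consist of all functions with $f(x)\in\{0,u_x\}$ for every $x$. The contexts on a path of a $\gamma_j$-shattered tree are distinct and satisfy $u_x\ge\gamma_j$. There are at most $d_j$ such contexts, so $H$ has profile $\mathbf d$.

Present $1,\dots,T$, with independent values uniform in $\{0,u_x\}$. Every learner has expected loss at least
$$\frac12\sum_{x\le T}u_x=\frac14\sum_{x\le T}\ \sum_{j:\,d_j\ge x}\gamma_j=\frac14\sum_{j\ge0}\gamma_j\min\{\lfloor d_j\rfloor,T\}\ge\frac18\,\mathcal I_{\mathbf d}(T).\qquad\square$$
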